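# What Online Distributionally Robust Alignment Converges To: Finite-Batch DRO-REBEL Follows the Mean or the Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

DRO-REBEL aligns a policy by repeatedly solving a distributionally robust regression of reward differences on fresh on-policy pairs. Its existing theory compares each sampled update with the population update, but does not say where the sampled iterates go. We answer this question for tabular softmax policies and heterogeneous annotators, at every fixed batch size, step size and radius. With Kullback-Leibler (KL) or $\chi^2$ ambiguity sets, the iterates almost surely concentrate on the responses of highest mean reward, exactly as without robustness. With a type-2 Wasserstein set and a large batch, reward magnitudes become irrelevant: the iterates converge to the response that wins every majority vote, whenever one exists. For every radius there is an instance on which each sampled algorithm and its population version converge to opposite responses. The results follow from one theorem on arbitrary nonlinear, biased updates from batches of pairs. Every such update concentrates on the Smith set of the tournament defined by its action on a single informative pair. The proof needs no coverage condition and allows ties and preference cycles.

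## 1 Introduction

Reinforcement learning from human feedback (RLHF) is usually trained on one population of annotators and deployed on another. Sahu and Wells [SW25] address this shift with DRO-REBEL. They start from REBEL [Gao+24], which fits log-probability ratios to observed reward differences, and replace its squared loss by the worst case over a Wasserstein, KL or $\chi^2$ ball. They bound the distance between the sampled and population updates by $\widetilde{\mathcal O}(\sqrt{d/n})$ in every round for Wasserstein and KL balls, under a coverage condition that holds along the whole trajectory.

Two features of the algorithm make its long-run behavior a separate problem. *(i) Training erodes its own data.* As the policy sharpens, most sampled pairs contain the same response twice, so a batch of any fixed size eventually holds very few comparisons. *(ii) The update is biased.* It is a nonlinear function of the batch, and its expectation need not be an ascent direction for mean reward. This suggests the following question.

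> *If DRO-REBEL is run indefinitely with a fixed batch size, which response does it select, and how does the ambiguity set affect that choice?*

**Our contributions.**

1. **A limit theorem for biased batch updates.** For every pairwise rule, the policy is almost surely nearly deterministic in all but a vanishing fraction of rounds. It concentrates on the Smith set of the rule's *one-pair tournament*. In the absence of ties, it converges if and only if that tournament has a Condorcet winner (Theorem 4.1).
2. **KL and $\chi^2$ sets are forgotten.** At every radius, the limit maximizes mean reward. When the maximizers are unique, the ambiguity set affects only finitely many updates (Theorem 4.2). To our knowledge, almost sure convergence at every batch size and step size is new even for plain REBEL.
3. **Wasserstein sets implement majority rule.** Above an explicit batch size, the limit is determined by the annotators' rankings alone (Theorem 4.3).
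4. **The large-batch and long-time limits do not commute.** The sampled and population algorithms can converge to opposite responses, and the sampled one can take time exponential in the batch size to reveal this (Theorem 5.1).

The results are asymptotic and concern the tabular member of the log-linear class. Appendix F shows that they fail for general features. We report no experiments.

### 1.1 Related Work

**Robust RLHF:** Robust versions of direct preference optimization (DPO) and of reward-based RLHF appear in [Xu+25, Man+25], and DRO-REBEL in [SW25]. These works control estimation or optimization error for a given robust objective. The bias of mini-batch robust losses under a fixed data distribution is studied in [LCDS20]. The observation that reweighting has no effect on an interpolating model is known in supervised learning [ZDKR23]. Here interpolation is not assumed, and we must show that the dynamics bring it about.

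**Stochastic policy optimization:** The closest result is that of Mei et al. [Mei+24]: the stochastic gradient bandit converges almost surely for every constant learning rate. It was extended in [Rob+25], and related regret and diffusion analyses appear in [Bau+25, Lat26, JO26]. These arguments use an unbiased single-sample gradient, whose drift is known at every policy. We allow the drift to have the wrong sign away from deterministic policies. Stochastic natural policy gradient can fail to converge to the optimum, and a value baseline repairs this [Mei+21, Mei+22]. The guarantees for REBEL [Gao+24] and on-policy DPO [KYLJ26] require small regression error or a batch above a coverage threshold.

**Social choice and population dynamics:** Smith consistency of Nash solutions in alignment is studied in [Shi+25]. Deterministic dynamics of comparison-based updates are studied in [CHJY26, Yu26], and urn processes driven by comparisons in [LL17, BB24]. Reducing a process to contests between a resident and one rare challenger is familiar from [FI06]. Our induction over boundary invariant measures follows the method of stochastic persistence [BS19]. We apply it to a non-Markov operator that describes the policy as seen by a rarely sampled response.

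## 2 Preliminaries

### 2.1 Notations

The prompt set $\mathcal X$ and the response set $\mathcal A$ are finite, and $K=|\mathcal A|\ge2$. The prompt law $\rho$ has full support. Let $\Pi$ be the compact set of all policies, including those with zero entries. A policy is *pure* if it is deterministic at every prompt. Its *impurity* is
$$I(\pi)=\sum_x\Big(1-\max_a\pi(a\mid x)\Big).$$
We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before round $t$, and $\Delta X_t=X_{t+1}-X_t$.

### 2.2 Annotators and batches

An annotator is a reward function $R:\mathcal X\times\mathcal A\to[0,1]$, drawn from a finitely supported law $\nu$. Let $\bar r=\mathbb E_\nu R$. Policies are $\pi_\theta(a\mid x)\propto e^{\theta(x,a)}$, with $\theta$ unconstrained, and $\pi_t=\pi_{\theta_t}$.

Round $t$ draws $n$ independent samples. Each consists of $x\sim\rho$, two independent responses $a^1,a^2\sim\pi_t(\cdot\mid x)$, and an annotator $R\sim\nu$. We record
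$$v=e_{x,a^1}-e_{x,a^2},\qquad y=R(x,a^1)-R(x,a^2).$$
A pair is *informative* if $a^1\ne a^2$. Otherwise $(v,y)=(0,0)$. The batch is $D_t=((v_k,y_k))_{k\le n}$, and its empirical law is $\hat P$.

### 2.3 Ambiguity sets and DRO-REBEL

With $w=(\theta-\theta_t)/\eta$, the REBEL loss is $(\langle w,v\rangle-y)^2$. The DRO-REBEL update is
$$\theta_{t+1}=\theta_t+\eta W(D_t),\qquad W(D)\in\arg\min_w\ \sup_{Q\in\mathcal B(\hat P)}\mathbb E_Q(\langle w,v\rangle-y)^2. \tag{2.1}$$
We take the minimizer of least Euclidean norm, as in the pseudo-inverse form of REBEL [Gao+24]. We consider two kinds of ambiguity set.

**Definition 2.1 (Reweighting set).** $\mathcal B(\hat P)$ contains $\hat P$ and contains only laws $Q\ll\hat P$. Examples are the balls $D_{\rm KL}(Q\|\hat P)\le\varepsilon$ and $D_{\chi^2}(Q\|\hat P)\le\varepsilon$, and the set $\{\hat P\}$, which gives plain REBEL.

**Definition 2.2 (Wasserstein set).** $\mathcal B(\hat P)$ contains all laws on $\mathbb R^{\mathcal X\times\mathcal A}\times\mathbb R$ within type-2 Wasserstein distance $\varepsilon>0$ of $\hat P$, for the Euclidean metric on $(v,y)$.

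The *population* algorithm is (2.1) with $\hat P$ replaced by the law of one sample under $\pi_t$.

### 2.4 Tournaments

Let $G$ be an antisymmetric matrix indexed by $\mathcal A$. A nonempty set $S$ is *dominant* if $G(a,c)>0$ for all $a\in S$ and $c\notin S$. Dominant sets are nested, and the smallest is the *Smith set*. If it is a singleton, its element is the *Condorcet winner*.

## 3 Distributionally Robust REBEL on One Informative Pair

We use only two properties of the update.

**Definition 3.1 (Pairwise rule).** A map $W$ from batches to $\mathbb R^{\mathcal X\times\mathcal A}$ is a *pairwise rule* with *response function* $\varphi$, an odd function, if:

- **(R1)** $W(D)\in\operatorname{span}\{v_1,\dots,v_n\}$;
- **(R2)** $W(D)=\frac12\varphi(y_k)v_k$ whenever pair $k$ is the only informative pair in $D$.

Its *one-pair tournament* at prompt $x$ is
$$G_x(a,b)=\mathbb E_{R\sim\nu}\,\varphi\big(R(x,a)-R(x,b)\big).$$

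Nothing beyond (R1) is required on batches with two or more informative pairs.

**Lemma 3.1 (Response functions).** *The update (2.1) is a pairwise rule. For a reweighting set, $\varphi(y)=y$. For the Wasserstein set, $\varphi(y)$ is $y$ clipped to $[-c_n,c_n]$, where*
$$c_n=\begin{cases}\infty,& n\varepsilon^2\le2,\\[2pt] 2/\sqrt{n\varepsilon^2-2},& n\varepsilon^2>2.\end{cases}$$

*Proof.* For a reweighting set, the objective is convex and depends only on the projection of $w$ onto the span in (R1). It dominates the empirical squared error, so it is coercive on that span. The least-norm minimizer therefore exists and satisfies (R1). With one informative pair, the objective vanishes exactly when $\langle w,v_k\rangle=y_k$. Since $\|v_k\|^2=2$, this gives (R2) with $\varphi(y)=y$.

For the Wasserstein set, the square root of the objective is
$$\big(\mathbb E_{\hat P}(\langle w,v\rangle-y)^2\big)^{1/2}+\varepsilon\sqrt{1+\|w\|^2}. \tag{3.1}$$
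This formula is known [BKM19]. The upper bound is Minkowski's inequality. Equality holds when each point moves along $(w,-1)$ in proportion to its residual, or by a common amount if all residuals vanish.

The function (3.1) is strictly convex and coercive, and projecting onto the span does not increase it. This gives (R1). With one informative pair and $w=sv_k/2$, it equals
$$n^{-1/2}|s-y_k|+\varepsilon\sqrt{1+s^2/2}.$$
The derivative of the second term is odd and increasing. It reaches $n^{-1/2}$ at $s=c_n$ when $n\varepsilon^2>2$, and never reaches it otherwise. The minimizer is therefore the clipped label. ∎

## 4 Theoretical Results

**Assumption 4.1 (Distinguishable responses).** For every $x$ and $a\ne b$, we have $\varphi(R(x,a)-R(x,b))\ne0$ with positive probability.

*Remark.* For the rules in Lemma 3.1, this says that some annotator is not indifferent between $a$ and $b$. Equal mean rewards and tied votes are allowed.

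**Theorem 4.1 (Limit of a pairwise rule).** *Let $W$ be a pairwise rule satisfying Assumption 4.1. Fix any $n\ge1$, $\eta>0$ and $\theta_0$, and let $\theta_{t+1}=\theta_t+\eta W(D_t)$. Almost surely, the following hold for every prompt $x$.*

*(a) $\frac1T\sum_{t<T}I(\pi_t)\to0$.*

*(b) $\pi_t(S_x\mid x)\to1$, where $S_x$ is the Smith set of $G_x$.*

*(c) If $G_x$ has a Condorcet winner $a^\star$, then for each $c\ne a^\star$,*
$$\pi_t(c\mid x)=t^{-1+o(1)},\qquad \sum_{t<T}\pi_t(c\mid x)\sim\frac{\log T}{Kn\eta\rho(x)\,G_x(a^\star,c)}.$$

*(d) If for every $a$ there is $b$ with $G_x(b,a)>0$, then $\pi_t(\cdot\mid x)$ does not converge.*

*Proof sketch.* The logit of a rare response moves only when that response is sampled. Its drift is therefore an average over past policies weighted by its sampling probability. We show that these averages, like ordinary time averages, are carried by pure policies (Appendix B). At a pure policy, only one-pair batches contribute. A bounded correction to the logit then replaces its true drift by the one-pair drift (Appendix C).

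Under this drift, the Smith set cannot remain rare. Once it leads by enough, a supermartingale shows that it keeps the lead with probability at least $1/2$. A bounded run of one-pair batches connects the two regimes, and Lévy's zero-one law finishes the argument. The full proof is in Appendix D. ∎

**Theorem 4.2 (Reweighting sets are forgotten).** *Under Assumption 4.1, run DRO-REBEL with any reweighting set and any $n,\eta,\theta_0$. Almost surely, $\pi_t(\cdot\mid x)$ concentrates on $\arg\max_a\bar r(x,a)$ for every $x$.*

*If these maximizers are unique, then almost surely $W(D_t)$ equals the plain REBEL update on $D_t$ for all but finitely many $t$. In that case, with $J(\pi)=\mathbb E_{x\sim\rho,a\sim\pi}\bar r(x,a)$,*
$$\sum_{t<T}\Big(\max_\pi J(\pi)-J(\pi_t)\Big)\sim\frac{(K-1)|\mathcal X|}{Kn\eta}\log T\quad\text{almost surely.}$$

*Proof.* Here $G_x(a,b)=\bar r(x,a)-\bar r(x,b)$, so the Smith set is the set of maximizers, and Theorem 4.1(b) applies.

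Suppose the maximizers are unique. A pair is informative with probability at most $2I(\pi_t)$, which is $t^{-1+o(1)}$ by part (c). A batch thus has two or more informative pairs with conditional probability at most $t^{-2+o(1)}$. By Lemma A.2(i), this happens finitely often. On all other batches, the updates agree by Lemma 3.1. The last formula follows by multiplying (c) by $\rho(x)G_x(a^\star,c)$ and summing over $x$ and $c$. ∎

**Theorem 4.3 (Wasserstein sets implement majority rule).** *Under Assumption 4.1, let $d_0$ be the smallest nonzero value of $|R(x,a)-R(x,b)|$ over the support of $\nu$. Run Wasserstein DRO-REBEL with any $\eta,\theta_0$ and with*
$$n\varepsilon^2\ge2+4/d_0^2.$$
*Almost surely, $\pi_t(\cdot\mid x)$ concentrates on the Smith set of the majority margins*
$$\nu\{R(x,a)>R(x,b)\}-\nu\{R(x,a)<R(x,b)\}.$$
*It converges to the majority's Condorcet winner if there is one. It does not converge if every response loses some vote. If instead $n\varepsilon^2\le2$, it concentrates on $\arg\max_a\bar r(x,a)$.*

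*Proof.* In the first regime, $c_n\le d_0$, so $\varphi(y)=c_n\operatorname{sign}(y)$ on every possible label. Hence $G_x$ is $c_n$ times the majority margin. In the second regime, $\varphi(y)=y$. Apply Theorem 4.1. ∎

**Discussion.** Consider the two-objective rewards $R=\alpha r_1+(1-\alpha)r_2$ from the experiments of [SW25], and let $\alpha$ vary across annotators. KL and $\chi^2$ DRO-REBEL select the favorite response at the *mean* of $\alpha$. Large-batch Wasserstein DRO-REBEL selects the favorite at the *median*, provided the median and its favorite are unique. Indeed, each reward difference is affine in $\alpha$, so the median annotator always votes with a strict majority.

Neither limit depends on the size of the preference shift that the radius is meant to represent. Part (a) also shows that the algorithm does not settle on a mixture when preferences cycle. In particular, the feature covariance has trace at most $4I(\pi_t)$, so uniform trajectory coverage fails almost surely for the unconstrained iteration. This does not contradict [SW25], whose theorems assume coverage and a bounded parameter set.

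## 5 Sampled and Population Limits

**Theorem 5.1 (The limits are exchanged).** *For every $\varepsilon>0$, there is an instance with one prompt, responses $\{1,2\}$ and three annotator types such that, for every $\eta>0$ and $\theta_0=0$, the policy converges to the following responses.*

| Ambiguity set | Population algorithm | Sampled algorithm, almost surely |
|---|---|---|
| KL or $\chi^2$ | response 2 | response 1, for every $n$ |
| Wasserstein | response 1 | response 2, for every large $n$ |

*Moreover, there are $c,C>0$, independent of $n$ and $T$, with the following property. In either row, the probability that the sampled policy gives its eventual limit more than half its mass at some time $t\le T$ is at most $CTe^{-cn}$.*

*Proof sketch.* We choose response 1 to have the higher mean, while response 2 has both a majority and the most intense supporters. The population KL and $\chi^2$ updates overweight those supporters. The population Wasserstein update only shrinks the mean. Theorems 4.2 and 4.3 give the last column. To pass the uniform policy in the other direction, the sampled algorithm needs an atypical batch. The full proof is in Appendix E. ∎

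Thus a large batch can preserve the population algorithm's preference for a very long time, although no fixed batch preserves it forever.

## 6 Approximate Tractable Algorithms

Theorem 4.1 also covers approximations to (2.1), and shows that approximation can change the limit.

**The Wasserstein gradient penalty.** Let $\hat L(w)$ be the empirical squared error. With gradients taken in $(v,y)$, the surrogate in Algorithm 2 of [SW25] is
$$\hat L(w)+2\varepsilon\sqrt{1+\|w\|^2}\,\sqrt{\hat L(w)}.$$
This is the square of (3.1) with the term $\varepsilon^2(1+\|w\|^2)$ removed. Choose any minimizer in the span of the batch. On a one-pair batch the surrogate vanishes exactly at interpolation, so $\varphi(y)=y$. Exact minimization of the surrogate therefore follows the mean, while the loss it approximates follows the majority.

**Finitely many inner steps.** A fixed number of gradient steps from $w=0$, on a smooth symmetric function of the squared residuals, is a pairwise rule. So is one step with frozen exponential weights at temperature $\tau_0$, for which
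$$\varphi(y)\propto \frac{y\,e^{y^2/\tau_0}}{n-1+e^{y^2/\tau_0}}.$$
Theorem 4.1 applies with this $\varphi$. The temperature can therefore affect the limit when the inner problem is left unsolved.

## 7 Conclusion

At a fixed batch size, the limit of tabular DRO-REBEL is decided by what the update does with one informative pair. Reweighting sets fit that pair exactly and follow the mean. Wasserstein sets clip its label and, for large batches, follow the majority. Natural next problems are to identify the shared feature maps for which this remains true, and to determine the limit under slowly growing batches.

# Appendix

## A Auxiliary Technical Tools

A measure $\mu$ is *invariant* for an operator $\mathsf T$ if $\int\mathsf Tf\,d\mu=\int f\,d\mu$ for all continuous $f$. For the operators below, the identity extends to nonnegative Borel $f$.

**Lemma A.1 (Separation).** *Let $\mathsf T$ be a linear operator on the continuous functions on a compact metric space. Let $f$ be continuous, with $\int f\,d\mu>0$ for every invariant probability measure $\mu$. Then $f+\mathsf Th-h>0$ everywhere for some continuous $h$.*

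*Proof.* Otherwise the affine space $\{f+\mathsf Th-h\}$ misses the open convex cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ satisfies $\int(f+\mathsf Th-h)\,d\mu\le0$ for all $h$. Scaling $h$ shows that $\mu$ is invariant. Taking $h=0$ gives a contradiction. ∎

**Lemma A.2 (Standard martingale facts; see [Wil91], Chapters 12 and 14).** *Almost surely:*

*(i) If $Y_t\ge0$ is adapted, then $\sum_t\mathbb E_tY_{t+1}<\infty$ implies $\sum_tY_t<\infty$.*

*(ii) A martingale with bounded increments converges if its predictable quadratic variation $V_t$ is bounded, and is $o(V_t)$ otherwise.*

*(iii) $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ for each event $E$ determined by the trajectory.*

## B Proof That Invariant Measures Are Carried by Pure Policies

### B.1 The transition operators

A round has finitely many outcomes $(x_k,a^1_k,a^2_k,R_k)_{k\le n}$, and the probability of each is a monomial in $\pi$. Thus $\xi=\eta W(D)$ satisfies $\|\xi\|_\infty\le B$ for some $B$. The next policy is
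$$\pi'(a\mid x)=\frac{\pi(a\mid x)e^{\xi(x,a)}}{M_x},\qquad M_x=\sum_b\pi(b\mid x)e^{\xi(x,b)}\in[e^{-B},e^B].$$
This defines a chain on all of $\Pi$ that preserves supports. The operators
$$\mathsf Pf(\pi)=\mathbb E_\pi f(\pi'),\qquad \mathsf P_xf(\pi)=\mathbb E_\pi\big[f(\pi')/M_x\big]$$
preserve continuity.

When $x$ is fixed, we write $\pi_a=\pi(a\mid x)$ and $\xi_a=\xi(x,a)$. By (R1), $\xi_a\neq0$ requires $a$ to occur in an informative pair at $x$. Hence
$$\sum_a\xi_a=0,\qquad \Pr_\pi(\xi_a\ne0)\le2n\pi_a. \tag{B.1}$$

Let $u$ be a function with $u(0)=0$. Every outcome contributing to $\mathbb E_\pi u(\xi_a)$ has a monomial divisible by $\pi_a$. So $\mathbb E_\pi u(\xi_a)=\pi_a\beta^u_a(\pi)$ for a polynomial $\beta_a^u$. At a pure policy with $\pi_b=1$,
$$\beta_a^u(\pi)=2n\rho(x)\,\mathbb E_\nu\,u\Big(\tfrac\eta2\varphi\big(R(x,a)-R(x,b)\big)\Big). \tag{B.2}$$
To see this for $a\ne b$, note that a term survives only if $(x,a)$ fills exactly one of the $2n$ slots and every other slot holds the pure policy's response. Such a batch has one informative pair, so (R2) applies. For $a=b$, both sides vanish.

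### B.2 The main proposition

**Proposition B.1.** *Every finite measure on $\Pi$ that is invariant for $\mathsf P$, or for some $\mathsf P_x$, is carried by the pure policies.*

*Proof.* For a family $F=(F_x)$ of nonempty sets, let $\Pi_F$ be the set of policies with exactly these supports. Since supports are preserved, the restriction of an invariant measure to $\Pi_F$ is invariant.

Suppose the proposition fails. Choose a non-pure $F$, with $\sum_x|F_x|$ minimal, such that $\Pi_F$ carries a nonzero finite measure $\mu$ invariant for one of the operators.

*Step 1: an invariant measure for the chain.* For a prompt $x$ with $|F_x|\ge2$, define on $\Pi_F$
$$\vartheta_a=\log\pi_a-\frac1{|F_x|}\sum_{b\in F_x}\log\pi_b\quad(a\in F_x),\qquad Z=\sum_{a\in F_x}e^{\vartheta_a}\ge1.$$
Then $\pi_a=e^{\vartheta_a}/Z$. By (B.1), $\vartheta'=\vartheta+\xi$ and $Z'=ZM_x$. Consequently $\mathsf P_xf=Z\,\mathsf P(f/Z)$ on $\Pi_F$.

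If $\mu$ is $\mathsf P_x$-invariant with $|F_x|\ge2$, put $m=Z\mu$. Otherwise $\mu$ is $\mathsf P$-invariant, because $\mathsf P_x=\mathsf P$ on $\Pi_F$ when $|F_x|=1$. In that case put $m=\mu$ and choose any $x$ with $|F_x|\ge2$. Either way, we have a prompt $x$ and a nonzero measure $m$ on $\Pi_F$ with
$$m\mathsf P=m,\qquad\int Z^{-1}dm<\infty. \tag{B.3}$$

*Step 2: a function with positive drift near the boundary.* Since $G_x$ is antisymmetric, the minimax theorem gives a probability vector $q$ on $F_x$ with $\sum_aq_aG_x(a,b)\le0$ for all $b\in F_x$. Put $u(s)=e^{-s}-1$ and
$$\Phi=\sum_aq_ae^{-\vartheta_a},\qquad f=\sum_aq_a\beta_a^u.$$
Since $e^{-\vartheta_a}\pi_a=1/Z$, we have $\mathsf P\Phi-\Phi=f/Z$.

Let $\mathcal C$ be the set of policies in $\overline{\Pi_F}$ that vanish at some $a\in\operatorname{supp}q$. It is compact, and it is a union of sets $\Pi_{F'}$ with smaller supports. At a pure policy in $\mathcal C$ with $\pi_b=1$, some $a\ne b$ has $q_a>0$. Using (B.2), Assumption 4.1, and $u(s)>-s$ for $s\ne0$, we get
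$$f>-n\eta\rho(x)\sum_aq_aG_x(a,b)\ge0. \tag{B.4}$$

By minimality of $F$, every $\mathsf P_x$-invariant probability measure on $\mathcal C$ is carried by pure policies. Lemma A.1 gives a continuous $h$ with $f+\mathsf P_xh-h>0$ on $\mathcal C$. Extend $h$ continuously to $\overline{\Pi_F}$. The inequality persists in a neighborhood of $\mathcal C$.

Put $\Psi=\Phi+h/Z$, so that
$$\mathsf P\Psi-\Psi=(f+\mathsf P_xh-h)/Z.$$
If $\Phi>r$, then $\pi_a\le e^{\vartheta_a}<1/r$ for some $a\in\operatorname{supp}q$. Also $|\Psi-\Phi|\le\|h\|_\infty$. For large $r$, the set $\{\Psi>r\}$ therefore lies in that neighborhood. The function $U=(\Psi-r)_+$ then satisfies
$$\mathsf PU-U\ge0\ \text{ on }\Pi_F,\qquad \mathsf PU-U>0\ \text{ on }\{U>0\}. \tag{B.5}$$

*Step 3: the drift integrates to zero.* Let $N=\sum_{a\in F_x}e^{-\vartheta_a}$. By (B.1), there is a constant $C$ with
$$\mathbb E_\pi|N'-N|+\mathbb E_\pi|U'-U|\le C/Z.$$
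Put $U_j=\min\{U,(j-N)_+\}$. On $\{N\le j\}$ the coordinates of $\vartheta$ are bounded below and sum to zero, so $Z$ is bounded. By (B.3), this set has finite $m$-measure. Thus $U_j$ is integrable, and $\int(\mathsf PU_j-U_j)\,dm=0$.

We have $|U_j'-U_j|\le|U'-U|+|N'-N|$, so $|\mathsf PU_j-U_j|\le C/Z$. Dominated convergence gives $\int(\mathsf PU-U)\,dm=0$. By (B.5), $m\{U>0\}=0$.

*Step 4: contradiction.* The set $\mathcal C$ contains a pure policy. By (B.2) and (B.4), there are therefore $a\in\operatorname{supp}q$, $b\in F_x$ and an annotator $R$ with $\varphi(R(x,a)-R(x,b))<0$. From any point of $\Pi_F$, with positive probability, any prescribed number of consecutive batches have this comparison as their only informative pair. Each such batch lowers $\vartheta_a$ by a fixed amount.

Hence $\sum_k\mathsf P^k\mathbf 1_{\{U>0\}}>0$ everywhere on $\Pi_F$. By invariance and Step 3, this function has $m$-integral zero. So $m=0$, a contradiction. ∎

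## C Corrected Logits and the Sampling Clock

Fix $x$ and suppress it from the notation. We may assume $\sum_a\theta_0(a)=0$, and this sum is conserved. Define
$$Z_t=\sum_ae^{\theta_t(a)}\ge1,\qquad\Lambda_t(A)=\sum_{s<t}\pi_s(A),\qquad\bar\beta_a(\pi)=n\eta\rho(x)\sum_bG_x(a,b)\pi_b.$$

**Lemma C.1 (Corrected logits).** *For every $\zeta>0$, there are constants $\delta,H,C>0$ and adapted processes $\theta_t^\pm(a)$ with the following properties. At all times,*
$$|\theta^\pm_t(a)-\theta_t(a)|\le H,\qquad|\Delta\theta_t^\pm(a)|\le C,\qquad\mathbb E_t|\Delta\theta^\pm_t(a)|\le C\pi_t(a).$$
*Whenever $\pi_t(a)\le\delta$,*
$$\mathbb E_t\Delta\theta^+_t(a)\ge\pi_t(a)\big(\bar\beta_a(\pi_t)-\zeta\big),\qquad\mathbb E_t\Delta\theta^-_t(a)\le\pi_t(a)\big(\bar\beta_a(\pi_t)+\zeta\big).$$

*Proof.* We have $\mathbb E_t\Delta\theta_t(a)=\pi_t(a)\beta_a(\pi_t)$, where $\beta_a=\beta_a^u$ for $u(s)=s$. By (B.2), the polynomials $\beta_a$ and $\bar\beta_a$ agree at pure policies. The $\ell_1$ distance from $\pi$ to the nearest pure policy is $2I(\pi)$. So $|\beta_a-\bar\beta_a|\le C_0I$ for some $C_0$ and all $a$.

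Apply Proposition B.1 and Lemma A.1 to $\mathsf P_x$ and the function $\zeta/2-C_0I$. This gives a continuous $h$ with $\mathsf P_xh-h\ge C_0I-\zeta/2$.

Put $k_t=\pi_t(a)h(\pi_t)$. Since $\pi_{t+1}(a)=\pi_t(a)e^{\xi_a}/M_x$,
$$\mathbb E_t\Delta k_t=\pi_t(a)\Big[(\mathsf P_xh-h)(\pi_t)+\mathbb E_t\frac{(e^{\xi_a}-1)h(\pi_{t+1})}{M_x}\Big].$$
By (B.1), the last expectation has absolute value at most $2ne^{2B}\|h\|_\infty\pi_t(a)$. For small enough $\delta$ and $\pi_t(a)\le\delta$, it follows that
$$\mathbb E_t\Delta k_t\ge\pi_t(a)\big(C_0I(\pi_t)-\zeta\big).$$
Set $\theta_t^\pm(a)=\theta_t(a)\pm k_t$. The two drift bounds follow. The other bounds follow from (B.1), $|k_t|\le\|h\|_\infty$, and $|\Delta k_t|\le(1+e^{2B})\|h\|_\infty\pi_t(a)$. ∎

By Lemma A.2(ii), almost surely, for either sign,
$$\theta_t(a)=\sum_{s<t}\mathbb E_s\Delta\theta_s^\pm(a)+o(\Lambda_t(a))+O(1). \tag{C.1}$$

Next define the *sampling clock*
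$$\tau_t=\sum_{s<t}\frac1{Z_s}=\sum_{s<t}\pi_s(a)e^{-\theta_s(a)}. \tag{C.2}$$
The second expression holds for every $a$.

**Lemma C.2.** *Almost surely:*

*(i) $\tau_t\to\infty$, and $\Lambda_t(a)\to\infty$ for every $a$.*

*(ii) There are no nonempty set $A$ and constants $\kappa,C>0$ such that $\sum_{a\in A}\theta_t(a)\ge\kappa\Lambda_t(A)-C$ for all $t$.*

*Proof.* Let $N_t=\sum_ae^{-\theta_t(a)}$. By (B.1), $\mathbb E_t|\Delta N_t|\le2nKe^B/Z_t$. If $\tau_\infty<\infty$, Lemma A.2(i) shows that $N_t$ is bounded. The logits are then bounded below, and also above because they sum to zero. So $Z_t$ is bounded, which contradicts $\tau_\infty<\infty$.

If $\Lambda_\infty(a)<\infty$, then $\theta_t(a)$ is bounded, by (B.1) and Lemma A.2(i). Then (C.2) gives $\tau_\infty<\infty$. This proves (i).

If the inequality in (ii) held, we would have
$$\frac1{Z_t}=\frac{\pi_t(A)}{\sum_{a\in A}e^{\theta_t(a)}}\le\pi_t(A)\,e^{(C-\kappa\Lambda_t(A))/|A|}.$$
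The increments $\pi_t(A)$ of $\Lambda_t(A)$ are at most one, so the right side is summable by comparison with an integral. This contradicts (i). ∎

## D Proof of Theorem 4.1

### D.1 Proof of (a)

Fix $\zeta>0$. Proposition B.1 and Lemma A.1 give a continuous $h$ with $I\le\zeta+\mathsf Ph-h$. Therefore
$$\sum_{t<T}I(\pi_t)\le\zeta T+2\|h\|_\infty+\sum_{t<T}\big(\mathsf Ph(\pi_t)-h(\pi_{t+1})\big).$$
The last sum is a martingale with bounded increments, so it is $o(T)$. Let $\zeta\downarrow0$ along a sequence.

### D.2 Proof of (b)

Write $S=S_x$, and assume $S\ne\mathcal A$. Let
$$g=n\eta\rho(x)\min_{a\in S,\,c\notin S}G_x(a,c)>0.$$
Apply Lemma C.1 with $\zeta=g/4$. After decreasing $\delta$, we have
$$\pi_t(S)\le\delta\ \Longrightarrow\ \mathbb E_t\Delta\theta_t^+(a)\ge\tfrac g2\pi_t(a)\quad\text{for all }a\in S, \tag{D.1}$$
$$\pi_t(S^c)\le\delta\ \Longrightarrow\ \mathbb E_t\Delta\theta_t^-(c)\le-\tfrac g2\pi_t(c)\quad\text{for all }c\notin S. \tag{D.2}$$
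For $c\notin S$, define the gap $\Gamma_t(c)=\max_{a\in S}\theta_t(a)-\theta_t(c)$.

**Step 1: $\pi_t(S)>\delta$ infinitely often.** Otherwise, (D.1) and (C.1) give $\sum_{a\in S}\theta_t(a)\ge\frac g4\Lambda_t(S)-O(1)$. Lemma C.2(ii) rules this out.

**Step 2: a large lead is kept.** We claim that there is $L$ with the following property. If $\Gamma_{t_0}(c)\ge L$ for all $c\notin S$, then with conditional probability at least $1/2$, $\pi_t(S^c)\le\delta$ for all $t\ge t_0$.

The largest logit in $S$ may fall when responses in $S$ compete with each other, so we track all of them. Choose $L_0>0$ with $2nBKe^{H-L_0}\le g/4$. For each $c\notin S$, put
$$\Xi_t(c)=\sum_{a\in S}\big(\theta_t(a)-\theta_t^-(c)+L_0\big)_++\sum_{c'\notin S}\big(\theta_t(c')-\theta^-_t(c')\big).$$
For some constant $C_1$,
$$\Gamma_t(c)-C_1\le\Xi_t(c)\le K\,\Gamma_t(c)_++C_1. \tag{D.3}$$

Let $A_t$ be the set of $a\in S$ whose term in $\Xi_t(c)$ is positive. Convexity of $(\cdot)_+$ and conservation of the logit sum give $\Delta\Xi_t(c)\ge Y_t$, where
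$$Y_t=-\sum_{a\in S\setminus A_t}\Delta\theta_t(a)-|A_t|\,\Delta\theta_t^-(c)-\sum_{c'\notin S}\Delta\theta_t^-(c').$$
For $a\in S\setminus A_t$, we have $\pi_t(a)\le e^{H-L_0}\pi_t(c)$. Suppose $\pi_t(S^c)\le\delta$. Then (B.1), (D.2) and Lemma C.1 give, for some constant $C_2$,
$$\mathbb E_tY_t\ge\tfrac g4\pi_t(S^c),\qquad|Y_t|\le C_2,\qquad\mathbb E_tY_t^2\le C_2\pi_t(S^c).$$

Fix $\lambda=\min\{1,g/4\}/C_2$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathbb E_te^{-\lambda Y_t}\le1$. Thus $\sum_{c\notin S}e^{-\lambda\Xi_t(c)}$ is a nonnegative supermartingale up to the time
$$\sigma=\inf\{t\ge t_0:\pi_t(S^c)>\delta\}.$$
At time $\sigma$, some $c\notin S$ has $\pi_\sigma(c)>\delta/K$, and so $\Gamma_\sigma(c)\le\log(K/\delta)$. Optional stopping and (D.3) yield
$$\Pr(\sigma<\infty\mid\mathcal F_{t_0})\le K\exp\big\{-\lambda\big(L-2C_1-K\log(K/\delta)\big)\big\}.$$
This is at most $1/2$ for large $L$, which proves the claim.

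**Step 3: a large lead can be reached.** Suppose $\pi_t(S)>\delta$, and let $a$ have the largest logit in $S$. Then $\pi_t(a)\ge\delta/K$, and every gap is at least $-\log(K/\delta)$.

If all gaps are at least $L$, Step 2 already applies. Otherwise choose $c\notin S$ with $\Gamma_t(c)<L$, so that $\pi_t(c)\ge e^{-L}\delta/K$. Since $G_x(a,c)>0$, some annotator $R$ has
$$s:=\tfrac\eta2\varphi\big(R(x,a)-R(x,c)\big)>0.$$
Consider $k=\lceil(L+\log(K/\delta))/s\rceil$ consecutive batches whose first sample is $(x,a,c,R)$ and whose other pairs are uninformative. Each raises $\theta(a)$ by $s$, lowers $\theta(c)$ by $s$, and changes nothing else. After them, every gap is at least $L$.

A pair is uninformative with probability at least $1/K$. Each policy entry changes by a factor of at most $e^{2B}$ per round. There are finitely many choices of $(a,c,R)$. Hence this run has conditional probability at least some $p_0>0$ that does not depend on the state.

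**Step 4: conclusion.** Let $E$ be the event that $\pi_t(S^c)\le\delta$ for all large $t$. By Steps 1–3, almost surely $\Pr(E\mid\mathcal F_t)\ge p_0/2$ infinitely often. Lemma A.2(iii) gives $\Pr(E)=1$.

On $E$, (D.2), (C.1) and Lemma C.2(i) give $\theta_t(c)\to-\infty$ for each $c\notin S$. Since $Z_t\ge1$, it follows that $\pi_t(c)\to0$.

### D.3 Proof of (c)

By (b), $\pi_t(a^\star)\to1$. For $c\ne a^\star$, we then have $\bar\beta_c(\pi_t)\to-g_c$, where $g_c=n\eta\rho(x)G_x(a^\star,c)>0$. Apply both bounds of Lemma C.1 along a sequence $\zeta\downarrow0$. With (C.1) and Lemma C.2(i), this gives
$$\theta_t(c)=-(g_c+o(1))\Lambda_t(c).$$
Substitute this into (C.2) and compare the sum with an integral to get $\log\tau_t\sim g_c\Lambda_t(c)$.

Hence $\theta_t(c)\sim-\log\tau_t$ for every $c\neq a^\star$. Conservation gives $\theta_t(a^\star)\sim(K-1)\log\tau_t$, so $Z_t=\tau_t^{K-1+o(1)}$. Since the increments of $\tau_t$ are at most one,
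$$t=\sum_{s<t}Z_s\,\Delta\tau_s=\tau_t^{K+o(1)}.$$
Therefore $\Lambda_t(c)\sim\log t/(Kg_c)$, and $\pi_t(c)=e^{\theta_t(c)}/Z_t=t^{-1+o(1)}$.

### D.4 Proof of (d)

If $\pi_t(\cdot\mid x)$ converges, then by (a) its limit is a point mass, say at $a$. Choose $b$ with $g=n\eta\rho(x)G_x(b,a)>0$. Then $\pi_t(b)\to0$ and $\bar\beta_b(\pi_t)\to g$. Lemma C.1 with $\zeta=g/4$ and (C.1) give $\theta_t(b)\ge\frac g4\Lambda_t(b)-O(1)$. By Lemma C.2(ii), this event has probability zero. ∎

## E Proof of Theorem 5.1

Set $\kappa=\min\{1/2,\sqrt\varepsilon/5\}$ and $\gamma=\kappa/20\le1/40$. Let $Y=R(1)-R(2)$ have the following law, realized by $R(1)=Y_+$ and $R(2)=(-Y)_+$.

| Type | $Y$ | Probability |
|---|---|---|
| A | $-1$ | $1/8$ |
| B | $1/2$ | $1/4+\gamma$ |
| C | $-\gamma/2$ | $5/8-\gamma$ |

Then $\mathbb EY=\frac\gamma2(\frac38+\gamma)>0$, while a majority of $3/4-\gamma$ prefers response 2. The sampled limits follow from Theorems 4.2 and 4.3, the latter for $n\varepsilon^2\ge2+16/\gamma^2$.

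Write $w=\frac s2(e_1-e_2)$ and $z_t=\theta_t(1)-\theta_t(2)$, so that $z_{t+1}=z_t+\eta s_t$. An informative pair has loss $(s-Y)^2$. Clipping $s$ to $[-1,1]$ increases no such loss and does not increase $\|w\|$, so $|s_t|\le1$. Let $q_t=2\pi_t(1)\pi_t(2)$.

**KL and $\chi^2$.** Let $P$ be the nominal law, either population or empirical. Let $p_A,p_B$ be its masses on informative pairs of types A and B. We claim that
$$0<p_B\le2(1+10\gamma)p_A\quad\Longrightarrow\quad\text{every minimizer satisfies }s\le-\gamma/2. \tag{E.1}$$

At $s=-\gamma/2$, the loss equals $\ell_A=(1-\gamma/2)^2$ on informative pairs of type A. It equals $\ell_B=(1+\gamma)^2/4\le\ell_A/2$ on those of type B, and zero elsewhere. We find a worst-case law $Q$ whose density values on the two types satisfy
$$h_A>(1+\kappa)h_B. \tag{E.2}$$

If the ball contains $P$ conditioned on informative pairs of type A, take that law. Otherwise the divergence constraint is active. The Karush–Kuhn–Tucker conditions then give a density $h(\ell)$ proportional to $e^{\ell/\lambda}$ for KL, or of the form $(u_0+u_1\ell)_+$ for $\chi^2$, with $\lambda,u_1>0$. In both cases $h$ is convex and nondecreasing, so $h_B\le(h(0)+h_A)/2$.

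If (E.2) failed, all values of $h$ would lie in $[(1-\kappa)h_B,(1+\kappa)h_B]$. This interval contains their mean, which is one, so $|h-1|\le4\kappa$. Then $D_{\rm KL}\le D_{\chi^2}\le16\kappa^2<\varepsilon$, although the constraint is active. This proves (E.2).

Half the derivative of the $Q$-expected loss at $s=-\gamma/2$ is
$$p_Ah_A(1-\gamma/2)-p_Bh_B(1+\gamma)/2.$$
It is positive by (E.2), the hypothesis of (E.1), and the inequality $(1+10\gamma)(1+\gamma)\le(1+20\gamma)(1-\gamma/2)$. The $Q$-expected loss is convex, lies below the robust loss, and equals it at $-\gamma/2$. This proves (E.1).

For the population law, $p_B/p_A=2(1+4\gamma)$. Hence $z_{t+1}\le z_t-\eta\gamma/2$, and the population algorithm converges to response 2.

**Wasserstein.** By (3.1), which holds for any finitely supported nominal law, the population update minimizes
$$\sqrt{q_t\,\mathbb E(s-Y)^2}+\varepsilon\sqrt{1+s^2/2}.$$
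Its derivative at zero is $-\sqrt{q_t}\,\mathbb EY/\sqrt{\mathbb EY^2}<0$. The derivative is jointly continuous in $s$ and $q_t>0$, because $\operatorname{Var}Y>0$. So $s_t>0$, and $s_t$ is bounded away from zero while $z_t$ stays in a compact set. Thus $z_t\to+\infty$, and the limit is response 1.

**The time bound.** For KL and $\chi^2$, the first passage of the sampled process into $\{z>0\}$ requires $s_t>0$ at a point $z_t\in(-\eta,0]$. At such points, $q_t$ is bounded below by a positive constant depending only on $\eta$.

By (E.1), the batch must have $p_B=0$ or $p_B-2(1+10\gamma)p_A>0$. The first event has probability at most $(1-q_t/4)^n$. The second concerns an average of bounded independent variables with mean $-\frac32\gamma q_t$. Hoeffding's inequality therefore bounds the total conditional probability by $Ce^{-cn}$.

For Wasserstein, the first passage into $\{z<0\}$ requires $s_t<0$ at a point $z_t\in[0,\eta)$. By the derivative of (3.1) at zero, the sum of $Y$ over informative pairs must then be negative. Its expectation is $nq_t\mathbb EY$, so Hoeffding's inequality again gives $Ce^{-cn}$. A union bound over the rounds completes the proof. ∎

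## F Shared Features Can Create Other Limits

Theorem 4.2 does not extend to all log-linear classes, even for plain REBEL with noiseless realizable rewards. Similar traps are known for softmax policy gradient [Lin+25].

Take one prompt and three responses, with features $0$, $e_1$, $2e_1+e_2$ and deterministic rewards $1/2$, $0$, $1$. The reward differences are linear in the features, with coefficient $(-1/2,3/2)$. Start at $\theta_0=0$.

Until response 3 is sampled, each batch containing an informative pair changes $\theta$ by $-\frac\eta2e_1$. After $k$ such batches,
$$\pi\propto(1,e^{-k\eta/2},e^{-k\eta}).$$
Consider the next batch that contains response 3 or an informative pair. The probability that it contains response 3 is less than one, and is at most
$$\frac{2n\pi(3)}{2\pi(1)\pi(2)}\le3ne^{-k\eta/2}.$$
These bounds are summable in $k$. So for every $n$ and $\eta$, with positive probability response 3 is never sampled, and the policy converges to the suboptimal response 1.
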